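# A converse to Metropolis–Hastings: classifying exact algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general-purpose Markov chain Monte Carlo algorithm evaluates the log-density of its target, and perhaps some derivatives, at a few points. It must leave the target invariant whatever that target is. We prove that every such algorithm with at most $m$ evaluations per step is a Metropolis–Hastings algorithm, possibly lifted, in which evaluations that cannot affect the output have been skipped. For almost every target, restoring them brings the average cost to at most $3^m$ evaluations, in any dimension. Exponential growth is unavoidable. Without a bound on the number of evaluations, there is an exact algorithm with no Metropolis–Hastings form at all. We also show that exactness survives unbiased noise in the density together with arbitrary bias in the gradient, and that Hastings' original family contains every exact algorithm with one evaluation per step.

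## 1 Introduction

Let $\mu$ be a probability distribution on $\mathsf X=\mathbb R^d$ with density proportional to $e^{-U}$. Markov chain Monte Carlo (MCMC) explores $\mu$ by iterating a Markov kernel $P$ with $\mu P=\mu$, where $\mu P(dy):=\int\mu(dx)P(x,dy)$. The *time reversal* of $P$ is the kernel $P^*$ defined by $\mu(dx)P(x,dy)=\mu(dy)P^*(y,dx)$. The kernel is *reversible* when $P^*=P$.

An MCMC algorithm is a single piece of code which is handed a routine for evaluating $U$, and which produces an invariant kernel for whichever target that routine describes. Caprio and Johansen [8] formalize the result as a family $\mu\mapsto P_\mu$ and differentiate it in $\mu$. Their explicit formulae concern Hastings and Gibbs kernels, but one of their identities holds for every differentiable family. Differentiating $\mu P_\mu=\mu$ along the contamination curve $\mu_t=(1-t)\mu+t\nu$ gives

$$
\frac{d}{dt}\,\mu P_{\mu_t}f\Big|_{t=0}=(\nu-\mu)(f-P_\mu f).\tag{1}
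$$

Invariance for all targets at once therefore constrains how the code may use its target. We ask for all the solutions of this constraint.

The known general solution is the Metropolis–Hastings recipe [17]. Its involutive and lifted versions [2, 16, 21, 24, 25] encompass a long list of samplers, from Hamiltonian Monte Carlo to multiple-try and delayed-rejection methods. These frameworks give sufficient conditions for invariance. The optimality results of Peskun [22] and of Billera and Diaconis [6] assume reversibility and fix a proposal. We know of no earlier result deciding whether a different general recipe could exist.

We show that, when the cost of a step is bounded, none does. A reversible algorithm can be made to perform some further evaluations, without any change to its output, so that, informally,

$$
e^{-U(x)}\,\mathbb P_x(\text{evaluate the set }S,\ \text{return }y)
=e^{-U(y)}\,\mathbb P_y(\text{evaluate the set }S,\ \text{return }x).
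$$

This is precisely the identity that a Metropolis–Hastings test enforces. For a non-reversible algorithm it holds with a second algorithm on the right-hand side, as in lifted Metropolis–Hastings. Ordinary detailed balance equates only the integrals of the two sides over $S$, and those integrals can depend on the whole target. The identity above involves only the finitely many numbers that the algorithm has seen.

The classification is Theorem 1, stated in Section 2.2. To prove it we replace $\mu_t$ by a randomized contamination, along which the kernel is a polynomial (Section 2.3). We extract the analogues of (1) of every order (Section 2.4) and turn their cancellations into an algorithm (Section 2.5). Section 3 treats approximate evaluations and algorithms with one evaluation per step, and constructs the examples showing that Theorem 1 is sharp. Section 4 discusses the scope of the results.

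## 2 Exact Markov chain Monte Carlo algorithms

### 2.1 Families of kernels computed from evaluations

For smooth $U$, let $jU(z)$ list the value of $U$ at $z$ and its partial derivatives up to some fixed order, possibly zero. These lists form a Euclidean space $\mathsf J$, whose elements we call *answers*. We write $u(a)$ for the entry of $a\in\mathsf J$ that reports the value. An *evaluation* is a pair $\mathbf z=(z,a)\in\mathsf E:=\mathsf X\times\mathsf J$, and its weight is $w(\mathbf z):=e^{-u(a)}$.

**Definition 1 (Oracle).** An oracle is a Borel map $A:\mathsf X\to\mathsf J$ such that $Z_A:=\int e^{-U_A}dx<\infty$, where $U_A:=u\circ A$. Its target is $\mu_A:=e^{-U_A}dx/Z_A$. A *smooth target* is an oracle $jU$ with $U\in C^\infty$.

The derivatives reported by a general oracle need bear no relation to its values.

Let $G$ be the smooth centred Gaussian field with covariance $e^{-|z-z'|^2}$. If $B$ is an oracle, then so is $B+\sigma jG$ almost surely. A property holds for *almost every oracle* if, for every oracle $B$ and every $\sigma>0$, it holds almost surely for $B+\sigma jG$. Restricting $B$ to smooth targets defines *almost every smooth target*. In particular, a property of all smooth targets holds for almost every one.

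**Definition 2 (Algorithm).** An algorithm $\mathcal P$ receives a starting point $z_0=x$, a uniform seed $\omega\in[0,1]$, and the answer $a_0$ at $x$. Having seen answers $a_0,\dots,a_n$ at $z_0,\dots,z_n$, it makes one of two decisions, as a Borel function of $(x,\omega,a_0,\dots,a_n)$:

- it asks for the answer at a new point $z_{n+1}$; or
- it stops, setting $N=n$, and returns a point $y\in\{z_0,\dots,z_n\}$.

It has *budget* $m$ if $N\le m$ whatever the answers.

Requiring that the output has been evaluated costs at most one evaluation. Repeated requests are served from memory.

Let $P_A(x,\cdot)$ be the law of the output when $A$ supplies the answers. The algorithm *terminates* for $A$ if it stops almost surely when $x\sim\mu_A$. It is *exact* for $A$ if $\mu_AP_A=\mu_A$, and *reversible* for $A$ if $P_A$ is moreover $\mu_A$-reversible. We assume no continuity, and the requested points need not have densities.

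### 2.2 Pathwise balance and the main theorem

A *run* is a tuple $\xi=(x,\omega,a_0,\dots,a_N)$ on which the algorithm stops. Its *record* is $(\mathbf x,\mathbf y,S)$, where $S$ is the unordered set of its evaluations and $\mathbf x,\mathbf y\in S$ are those at the start and at the output. Put

$$
\Lambda(d\xi):=e^{-u(a_0)}\,dx\,d\omega\,da_0\cdots da_N .
$$

The *flux* $\Gamma$ of the algorithm is the image of $\Lambda$ on records. It depends only on the code. We write $\Gamma_A$ for the measure of the record when $x\sim e^{-U_A}dx$ and $A$ supplies the answers. Finally, let $\iota(\mathbf x,\mathbf y,S):=(\mathbf y,\mathbf x,S)$.

Any algorithm can serve as a proposal. Its *Hastings ratio* $r$ is the density, with respect to $\Gamma$, of the absolutely continuous part of $\iota\Gamma$. Accepting its output with probability $1\wedge r$ produces the flux $\Gamma\wedge\iota\Gamma$, plus a measure carried by $\{\mathbf x=\mathbf y\}$. The *Metropolis–Hastings algorithms* so obtained satisfy

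$$
\Gamma=\iota\Gamma.\tag{2}
$$

Conversely, an algorithm satisfying (2) is left unchanged by the recipe. In molecular simulation, conditions of this kind are called super-detailed balance [14].

The lifted recipe uses two proposals, with fluxes $\Gamma^\pm$, and a direction variable which selects between them. It compares $\Gamma^\pm$ with $\iota\Gamma^\mp$ and changes direction upon rejection. If $\Gamma^+=\iota\Gamma^-$, the direction never changes.

**Example 1 (Hastings kernels).** Propose $y$ with density $q(\mathbf x,y)$, which may use the gradient reported at $x$. Then $\Gamma=w(\mathbf x)q(\mathbf x,y)\,d\mathbf x\,d\mathbf y$, and $r$ is the usual ratio $w(\mathbf y)q(\mathbf y,x)/\{w(\mathbf x)q(\mathbf x,y)\}$.

**Example 2 (Hamiltonian Monte Carlo).** With the answers held fixed, the leapfrog scheme is an affine volume-preserving map of position and momentum. Reversing the final momentum and the order of the answers retraces the same points. Hence $r$ is the exponential of minus the energy error.

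The next lemma, proved in Appendix A, connects $\Gamma$ with individual targets. For $A=B+\sigma jG$, let $\ell(S)>0$ be the Gaussian density of the answers in $S$ at their locations. Let $\mathbb P(dG\mid S)$ be the corresponding Gaussian conditional law.

**Lemma 1.** *Suppose that a procedure, using randomness independent of $G$, evaluates $A$ at adaptively chosen distinct points and stops with a set $S$ of evaluations. Given that randomness, the answers have density $\ell(S)$. Given also the answers, $G$ has law $\mathbb P(\cdot\mid S)$. In particular,*

$$
\mathbb P(dG)\,\Gamma_A(d\mathbf x,d\mathbf y,dS)=\ell(S)\,\Gamma(d\mathbf x,d\mathbf y,dS)\,\mathbb P(dG\mid S).\tag{3}
$$

*Consequently, $\Gamma^+=\iota\Gamma^-$ if and only if $\Gamma_A^+=\iota\Gamma_A^-$ for almost every oracle.*

A *completion* of $\mathcal P$ is an algorithm which runs $\mathcal P$, possibly makes further evaluations, and then returns the point that $\mathcal P$ chose.

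**Theorem 1 (Converse to Metropolis–Hastings).** *For an algorithm $\mathcal P$ with budget $m$, the following are equivalent.*

1. *$\mathcal P$ is exact for almost every smooth target.*
2. *$\mathcal P$ is exact for almost every oracle.*
3. *There are a completion $\mathcal P^+$ of $\mathcal P$ and an algorithm $\mathcal P^-$, both terminating for almost every oracle, whose fluxes satisfy $\Gamma^+=\iota\Gamma^-$.*

*The equivalence also holds with "reversible" in place of "exact" and with $\mathcal P^-=\mathcal P^+$. In both cases $\mathcal P^\pm$ can be chosen so that, for almost every oracle $A$, each satisfies $\mathbb EN\le3^m$ when started from $\mu_A$.*

The algorithm $\mathcal P^-$ simulates the time reversal of $P_A$. Thus the time reversal, which is needed for instance in the tests of Besag and Clifford [4], is always available at a cost independent of the target and the dimension.

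**Remark 1.** "Almost every" cannot be removed from the second statement. In $d=2$, modify an algorithm that is exact for all smooth targets so that it jumps to the origin whenever the gradient reported at $x$ is $(-x_2,x_1)$. A smooth gradient agrees with this field only on a null set, because its Jacobian is symmetric. Exactness for smooth targets is therefore unaffected, but it fails for an oracle that reports this field.

### 2.3 Contaminating the invariant distribution at random

A *noise density* is a Borel function $p\ge0$ on $\mathsf E$ with $\int p(z,a)\,da=1$ for all $z$ and $\int wp<\infty$. It describes independent answers drawn from $p(z,\cdot)$. Write

$$
p(S):=\prod_{\mathbf z\in S}p(\mathbf z),\qquad\Gamma_p:=p(S)\,\Gamma .
$$

The mass of $\Gamma_p$ is at most $\int wp$, with equality if the budget is finite.

Let $U_0(z):=|z|^2/2$, and let $\phi(z,\cdot)$ be the standard Gaussian density on $\mathsf J$ centred at $jU_0(z)$. Since $\Gamma_\phi$ is finite, $\Gamma$ is $\sigma$-finite. We call $p$ *tame* if it is continuous and $p/\phi$ is bounded.

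Smooth targets can imitate independent noise. One pastes together independent polynomials on a very fine grid, much as in Alberti's Lusin theorem for gradients [1]. The details are in Appendix A.

**Lemma 2.** *Let $p$ be tame. There are random smooth targets $A_\varepsilon=B_\varepsilon+\varepsilon jG$, with $B_\varepsilon$ independent of $G$, such that for every algorithm and every Borel function $F\ge0$ on records,*

$$
\liminf_{\varepsilon\to0}\mathbb E\,\Gamma_{A_\varepsilon}(F)\ge\Gamma_p(F).
$$

*If the budget is finite and $F$ is bounded, then $\mathbb E\,\Gamma_{A_\varepsilon}(F)\to\Gamma_p(F)$.*

**Proposition 1.** *Let $\mathcal P$ be exact for almost every smooth target, and let $p$ be tame. For bounded Borel $f\ge0$,*

$$
\int f(\mathbf y)\,d\Gamma_p\le\int fwp .\tag{4}
$$

*Equality holds if the budget is finite. If, in addition, $\mathcal P$ is reversible for almost every smooth target, the $(\mathbf x,\mathbf y)$-marginal of $\Gamma_p$ is symmetric.*

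*Proof.* For a fixed oracle, $\mathbf y$ is a function of $y$. Exactness therefore gives, almost surely,

$$
\int f(\mathbf y)\,d\Gamma_{A_\varepsilon}=\int(fw)(x,A_\varepsilon(x))\,dx .
$$

Take expectations. Apply Lemma 2 to $\mathcal P$ on the left, and to the algorithm that stops immediately on the right. This gives (4) and the case of equality. Symmetry passes to the limit in the same way. ∎

Along $p_t=(1-t)\phi+tp$, the unnormalized target $\int wp_t\,da$ follows a contamination curve as in (1). However, $\Gamma_{p_t}$ is a polynomial in $t$ of degree at most $m+1$. We may therefore differentiate as often as we wish, even if the acceptance rule is discontinuous.

### 2.4 Derivatives of every order

Until the end of Section 2, $\mathcal P$ has budget $m$. We treat two cases in parallel.

- **Case E.** $\mathcal P$ is exact for almost every smooth target. The set of *anchors* of a run is $R=\{\mathbf y\}$, and its *orientation* is $o=1$.
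- **Case R.** $\mathcal P$ is reversible for almost every smooth target. We retain only runs with $x\ne y$. The anchors are $R=\{\mathbf x,\mathbf y\}$. The orientation is $o=1$ if $x$ precedes $y$ lexicographically, and $o=-1$ otherwise.

A *labelled run* is a run in which every index $i\le N$ carries one of three labels.

- *True:* $a_i$ is regarded as the oracle's answer. Anchors must carry this label.
- *Unchecked:* $a_i$ is regarded as invented.
- *Checked:* $a_i$ is regarded as invented, and a second answer $b_i$, regarded as the oracle's, is attached.

Its *visible set* $V$ consists of the pairs $(z_i,a_i)$ at true indices and $(z_i,b_i)$ at checked indices. Its *sign* is $o\cdot(-1)^{\#\text{checked}}$. Using counting measure on the labels, give labelled runs the measure

$$
M:=\Lambda(d\xi)\prod_{i\text{ not true}}\phi(z_i,a_i)\prod_{i\text{ checked}}db_i .
$$

In case E we adjoin a copy of $\mathsf E$, whose elements are called *sources*. The source $\mathbf y$ has $R=V=\{\mathbf y\}$ and sign $-1$, and $M=w(\mathbf y)\,d\mathbf y$ on sources. Labelled runs and sources are called *nodes*. The *view* of a node is the pair $(R,V)$.

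**Proposition 2.** *The restrictions of $M$ to positive and to negative nodes have the same image under the view.*

*Proof.* The measure $\phi(V)M$ is finite. Let $f$ be a bounded Borel function of $R$, and let $h$ be continuous on $\mathsf E$ with $|h|\le1/4$. Put

$$
\bar h(z):=\int h(z,a)\phi(z,a)\,da,\qquad p:=\phi\,(h+1-\bar h).
$$

Then $p$ is tame, and $\tilde f(R):=f(R)\phi(R)/p(R)$ is bounded.

In the integral on the left below, sum over the labels and integrate out the $b_i$. At each non-anchor the three labels contribute $\phi h$, $\phi$ and $-\phi\bar h$, whose sum is $p$. Hence

$$
\int\operatorname{sign}\cdot f(R)\prod_{\mathbf z\in V\setminus R}h(\mathbf z)\;\phi(V)\,dM
=\begin{cases}\int\tilde f(\mathbf y)\,d\Gamma_p-\int\tilde fwp&\text{in case E},\\[3pt]
\int_{x\ne y}o\,\tilde f(R)\,d\Gamma_p&\text{in case R}.\end{cases}
$$

Both expressions vanish by Proposition 1.

Now take $h=t_1h_1+\dots+t_lh_l$, with the $h_i$ bounded and continuous and the $t_i$ small. The left side is a polynomial in $(t_1,\dots,t_l)$. Its coefficient of $t_1\cdots t_l$ is the signed integral, over nodes with $|V\setminus R|=l$, of $f(R)$ times the symmetrization of $h_1\otimes\dots\otimes h_l$. This coefficient is zero for every $l\ge0$.

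Such test functions determine finite signed measures on views. So the image of $\operatorname{sign}\cdot\phi(V)M$ vanishes. Divide by $\phi(V)$, which is a positive function of the view. ∎

### 2.5 Completing an algorithm

Proposition 2 is an identity with negative terms. We remove them using a Markovian form of the involution principle of Garsia and Milne [15].

**Lemma 3.** *Let $M$ be a finite measure on a space $\mathsf N$, let $H$ be an $M$-reversible Markov kernel, and let $\mathsf B\subset\mathsf N$ be measurable. Let $T$ be an $M$-preserving involution of $\mathsf N\setminus\mathsf B$. Start from $\eta_0\sim M|_{\mathsf B}$. At step $i$, draw $\eta_i'\sim H(\eta_i,\cdot)$; stop if $\eta_i'\in\mathsf B$, and otherwise set $\eta_{i+1}=T\eta_i'$.*

*Then the distributions of the $\eta_i'$, each restricted to the event that step $i$ occurs, sum to at most $M$. The walk is almost surely finite, and its distribution is invariant under reversal of the path.*

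*Proof.* Let $\nu_i$ be the distribution of $\eta_i$, restricted in the same way. We have $\nu_0\le M$. If $\sum_{i\le l}\nu_i\le M$, then $\sum_{i\le l}\nu_iH\le M$. Restricting to $\mathsf B^c$ and applying $T$ gives $\sum_{1\le i\le l+1}\nu_i\le M|_{\mathsf B^c}$. Adding $\nu_0$ completes the induction.

This proves the first claim, and shows that the number of steps is integrable. Paths of a given length are generated by the palindromic sequence of kernels $H,T,H,\dots,T,H$, with both endpoints restricted to $\mathsf B$. Each of these kernels is symmetric with respect to $M$, which gives invariance under reversal. ∎

*Proof of Theorem 1.* The second statement implies the first. The third implies the second by Lemma 1: termination gives $\mu_A(dx)P_A(x,dy)=\mu_A(dy)P_A^-(y,dx)$, with $P_A^-$ a Markov kernel. It remains to construct $\mathcal P^\pm$ in cases E and R.

*Step 1: a move that needs no evaluation.* Disintegrate the restrictions of $\phi(V)M$ to positive and to negative nodes over their common image. Let $H(\eta,\cdot)$ be the conditional distribution of a node with the same view as $\eta$ and the opposite sign. Then $M(d\eta)H(\eta,d\eta')$ is symmetric. The kernel $H$ depends only on the code of $\mathcal P$.

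For an oracle $A$, define a measure $M_A$ on nodes as follows. For each $n\le m$ and each list of $n+1$ labels, run $\mathcal P$ from $x\sim dx$. Answer with $A(z_i)$ at true indices, and with a draw from $\phi(z_i,\cdot)$ at the others. Attach $b_i=A(z_i)$ at checked indices. Retain the outcome, with weight $e^{-u(a_0)}$, if it is a labelled run with $N=n$. On sources, let $M_A$ be the image of $e^{-U_A}dy$ under $y\mapsto(y,A(y))$.

For $A=B+\sigma jG$, the expected mass of $M_A$ is finite. Lemma 1 gives

$$
\mathbb P(dG)\,M_A(d\eta)=\ell(V)\,M(d\eta)\,\mathbb P(dG\mid V).
$$

Since $H$ preserves $V$, the measure $\mathbb P(dG)M_A(d\eta)H(\eta,d\eta')$ is symmetric in $(\eta,\eta')$. The node space is countably generated. So for almost every oracle, $H$ is $M_A$-reversible, and $M_A$-almost everywhere it preserves the view and changes the sign. Fix such an oracle.

*Step 2: a move that needs at most one evaluation.* Call a labelled run *genuine* if all its labels are true. Let $\mathsf B$ consist of the genuine runs and the sources.

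For any other node, take the first index $i$ that is not true. If it is unchecked, make it checked and attach $b_i=A(z_i)$. If it is checked, make it unchecked and discard $b_i$. This defines an involution $T_A$. It preserves $M_A$ and the anchors, and it changes the sign.

*Step 3: the algorithms.* Apply Lemma 3 to $M_A$, $H$ and $T_A$. The walk ends at a node of $\mathsf B$ with the same anchors as its initial node and the opposite sign.

In case E, the walk leads from a genuine run with output $\mathbf y$ to the source $\mathbf y$, and from that source to such a run. Let $\mathcal P^+$ run $\mathcal P$, perform the walk from the resulting run, and return the output of $\mathcal P$. Let $\mathcal P^-$, started at $y$, perform the walk from the source $(y,A(y))$ and return the starting point of the run that it reaches.

In case R, the walk leads from a genuine run going from $x$ to $y$ to a genuine run going from $y$ to $x$. Define $\mathcal P^+$ as before, omitting the walk when $y=x$, and put $\mathcal P^-=\mathcal P^+$.

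These algorithms consult the oracle only through evaluations. On the null event that $H$ fails to preserve the view, we let them stop.

In each case the set of evaluations made is the union of the visible sets along the walk. This union is unchanged when the path is reversed. Lemma 3 therefore gives termination and $\Gamma_A^+=\iota\Gamma_A^-$. By Lemma 1, $\Gamma^+=\iota\Gamma^-$.

*Step 4: the cost.* We claim that the labelled runs have $M_A$-mass at most $3^mZ_A$.

In case R the first label is true. Pad each list of labels to length $m+1$ with true labels. There are at most $3^m$ padded lists, and each contributes mass at most $Z_A$.

In case E, Step 1 gives $\int\operatorname{sign}\cdot3^{-|V\setminus R|}\,dM_A=0$. Fix a run and a set of $l$ invented indices. The $2^l$ ways of labelling these indices checked or unchecked carry equal mass. Their signed weights sum to

$$
3^{-(N-l)}(1-\tfrac13)^l=2^l\,3^{-N}.
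$$

The sources contribute $-Z_A$. Hence the integral of $3^{-N}$ over labelled runs equals $Z_A$, which proves the claim.

The walk makes a new evaluation only when $\eta_i'$ is a node whose first invented index is unchecked. Because $T_A$ preserves $M_A$, these nodes carry half the mass of $\mathsf B^c$. By Lemma 3, the walk makes at most $3^m/2$ evaluations on average. Thus $\mathbb EN\le m+3^m/2\le3^m$. ∎

## 3 Applications

### 3.1 Algorithms with approximate evaluations

Hamiltonian Monte Carlo remains exact when driven by the wrong force [13]. Metropolis–Hastings remains exact when the density is replaced by an unbiased estimate that is stored with the state [3]. Both facts turn out to follow from exactness alone. No budget is needed in this subsection.

**Theorem 2.** *Let $\mathcal P$ be exact for almost every smooth target. Then (4) holds for every noise density $p$.*

*Consider the chain on $\mathsf E$ which runs $\mathcal P$ with the stored answer at the current point and with fresh answers from $p$ elsewhere. If a step started from $wp$ stops almost surely, this chain leaves $wp$ invariant.*

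*Proof.* Run $\mathcal P$ from a standard Gaussian point, with answers drawn from $\phi$. Let $\lambda$ be the sum over $i$ of $2^{-i}$ times the distribution of $z_i$, on the event that $z_i$ is requested. Then $\Lambda$-almost every run avoids any given $\lambda(dz)\,da$-null subset of $\mathsf E$.

Choose continuous, compactly supported $g_n\ge0$ converging to $p$ in $L^1(\lambda\otimes da)$. Put $\bar g_n(z):=\int g_n(z,a)\,da$ and

$$
p_n:=\frac{g_n}{1\vee\bar g_n}+(1-\bar g_n)_+\,\phi .
$$

These noise densities are tame. They converge to $p$ in $L^1$ and, along a subsequence, almost everywhere.

For bounded $f\ge0$ with compact support, apply (4) to $p_n$ and use Fatou's lemma on the left. This proves (4) for $p$, and monotone convergence removes the restriction on the support. If a step stops almost surely, the two measures compared in (4) have equal mass, so they coincide. ∎

Thus, if $e^{-u(a)}$ is unbiased for the unnormalized density of $\mu$, the position has invariant law $\mu$, however biased the reported derivatives may be. The requirement that answers have a density can be met by adding arbitrarily small Gaussian noise.

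**Corollary 1.** *Suppose that $\mathcal P$ is exact for almost every smooth target and that its decisions ignore the values $u(a_i)$. Then, for almost every smooth target, the stationary chain never moves.*

*Proof.* Let $W$ be a half-space. Obtain $p_t$ from $\phi$ by raising the reported value by $t$ on $W$. The decisions of $\mathcal P$ are unaffected, so (4) gives

$$
\Gamma_\phi(x\notin W,\ y\in W)=\Gamma_{p_t}(x\notin W,\ y\in W)\le e^{-t}\int w\phi .
$$

Let $t\to\infty$. Countably many half-spaces separate points, so $\Gamma(x\ne y)=0$. Conclude by (3). ∎

Gradient-only methods such as the bouncy particle sampler [7] and its proximal version [9] rely on bounds on the target that are known in advance. Chevallier, Power and Sutton [11] dispense with such bounds by adding a Metropolis correction. Corollary 1 shows that some use of density values is unavoidable for this purpose, even with randomized truncations or Bernoulli factories.

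### 3.2 One evaluation per step

An algorithm with budget one requests a point from a sub-probability kernel $Q(\mathbf x,dz)$ and returns it with some probability $\alpha(\mathbf x,\mathbf z)$. Put

$$
\Pi:=w(\mathbf x)\,d\mathbf x\,Q(\mathbf x,dz)\,da,\qquad F:=\alpha\Pi,
$$

and write $F^\top$ for the transpose of $F$. Here no completion is necessary, and reversibility is automatic.

**Corollary 2.** *If such an algorithm is exact for almost every smooth target, then $F=F^\top$. It is therefore a Hastings algorithm, with $\alpha\le1\wedge r$ for the Hastings ratio $r$ of $Q$.*

*Proof.* Consider case E and the views with $|V|=2$, listing the anchor first. The positive nodes with these views are genuine runs, and their image measure is $\Pi-F+F^\top$. The negative nodes have one checked index, whose attached answer has Lebesgue distribution.

By Proposition 2, $\Pi-F+F^\top$ is invariant under translation of the second answer. So is $\Pi$. These measures are finite on bounded sets, so $C:=F-F^\top$ has the same invariance. Being antisymmetric, $C$ is also invariant under translation of the first answer.

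Let $E\subset\mathsf E^2$ be a bounded Borel set, and obtain $E_t$ by raising the first reported value by $t$. Then

$$
C(E)=C(E_t)\le\Pi(E_t)=O(e^{-t}).
$$

Thus $C\le0$, and antisymmetry gives $C=0$. Finally, $F=F^\top$ and $F\le\Pi$ imply $F\le\Pi\wedge\Pi^\top$. ∎

For reversible kernels, domination off the diagonal implies a smaller asymptotic variance for every square-integrable function [22, 24]. By (3), for almost every target, the Metropolis rule is therefore optimal among *all* exact algorithms with the same single proposal.

Non-reversible acceptance rules such as that of [5] must consequently use more information about the target than these two evaluations provide. Samplers with a persistent momentum are also constrained. If the momentum has a fixed law and each step uses one evaluation, then drawing the momentum before a step and discarding it afterwards gives an algorithm with budget one. Every such exact sampler is thus a lift, in the sense of [10], of a Hastings kernel.

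### 3.3 Exact algorithms beyond Metropolis–Hastings

One might expect the bound $3^m$ to be wasteful. Composing Metropolis–Hastings steps in the opposite order reverses time at no extra cost. Moreover, a deterministic $m$-query map that is a permutation for every oracle can be inverted with $O(m^2)$ queries, by a classical certificate argument (see [23]). Randomized algorithms behave differently.

**Theorem 3.** *In every dimension the following hold, with algorithms that use only density values.*

(a) *There is a universal $c>0$ such that, for every sufficiently large $m$, some algorithm with budget $m$ is exact for every oracle and has the following property. No algorithm simulates its time reversal, for almost every smooth target, with $\mathbb EN\le e^{cm}$ in stationarity.*

(b) *Some algorithm stops almost surely and is exact for every oracle, but no terminating algorithm simulates its time reversal for almost every smooth target.*

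*Proof.* See Appendix B. ∎

If $\Gamma^+=\iota\Gamma^-$, then $\mathcal P^-$ simulates the time reversal of $\mathcal P^+$ at the same stationary cost. The kernel in (a) is therefore exponentially cheaper to simulate directly than by any such pair. The kernel in (b) has no such representation at all.

## 4 Discussion

We have classified the exact algorithms of bounded cost. Their invariance always comes from a pathwise Metropolis–Hastings identity. Exhibiting that identity requires $e^{\Theta(m)}$ evaluations in the worst case, and may be impossible when the cost is unbounded.

Three features delimit the result. It concerns almost every target, because algorithms may behave arbitrarily on null sets of answers. It counts evaluations and does not bound the arithmetic needed to sample from $H$. Finally, it concerns algorithms whose validity does not depend on a known smoothness or convexity bound.

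We do not know the best base of the exponential. Nor do we know whether a reversible kernel always has a Metropolis–Hastings implementation of polynomial cost when one may rewrite its code instead of completing it. The algorithms of Theorem 3 were designed to be hard to reverse, and it remains to be seen whether their mechanism can be used to mix faster.

## A Appendix to Section 2

### A.1 Proof of Lemma 1

The spectral density of $G$ is positive. Polynomials multiplying distinct complex exponentials are linearly independent. Hence the vectors $jG(z_i)$ at distinct points have a non-degenerate joint Gaussian law.

Fix the randomness of the procedure. Suppose inductively that, given the answers so far, $G$ has the Gaussian conditional law determined by those evaluations. The next location is then fixed. So the next answer has the corresponding conditional Gaussian density, and conditioning on it continues the induction.

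The product of these conditional densities equals $\ell(S)$ for every sequence of answers. This proves the first two assertions and (3).

The factor $\ell(S)\mathbb P(dG\mid S)$ is unchanged by $\iota$. If $\Gamma^+=\iota\Gamma^-$, then (3) and a countable determining class give $\Gamma_A^+=\iota\Gamma_A^-$ almost surely. For the converse, integrate out $G$ and divide by $\ell(S)$. ∎

### A.2 Proof of Lemma 2

Let $\varepsilon<1$. Tile $\mathsf X$ by cubes of side $\varepsilon$, with a uniformly random shift. The *core* of a cube is the concentric cube of side $\varepsilon(1-\varepsilon)$.

For the cube with centre $c$, choose a smooth cutoff $0\le\chi_c\le1$ that equals one on the core and is supported in the interior of the cube. Independently for each cube, draw $a_c\sim p(c,\cdot)$. Let $\pi_c$ be the Taylor polynomial for which $j(U_0+\pi_c)(c)=a_c$. Set

$$
U_\varepsilon:=U_0+\sum_c\chi_c\pi_c+\varepsilon G,\qquad A_\varepsilon:=jU_\varepsilon .
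$$

On its cube, $|\pi_c|\le C|a_c-jU_0(c)|$. Since $p$ is tame,

$$
\mathbb E\,e^{-2U_\varepsilon(z)}\le Ce^{-2U_0(z)}\tag{5}
$$

uniformly in $z$ and $\varepsilon$. The same bound holds without the term $\varepsilon G$. Thus $A_\varepsilon$ has the required form.

Condition on the grid and on $G$. If $z$ lies in the core with centre $c$, then $A_\varepsilon(z)$ has density

$$
p_\varepsilon(z,a)=p\big(c,\ jU_0(c)+L_{c-z}\{a-jU_0(z)-\varepsilon jG(z)\}\big).
$$

Here $L_v$ re-expands a polynomial about a point shifted by $v$. It has determinant one and tends to the identity as $v\to0$. Continuity gives $p_\varepsilon(z,a)\to p(z,a)$.

As long as an algorithm visits cores of new cubes, its answers have these conditional densities. Consequently $\mathbb E\,\Gamma_{A_\varepsilon}$ dominates the image on records of

$$
\mathbb E\Big[\mathbf 1\{z_0,\dots,z_N\text{ lie in distinct cores}\}\prod_{i\le N}p_\varepsilon(z_i,a_i)\Big]\Lambda(d\xi).
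$$

For a fixed run the points are distinct, so the probability of the indicated event tends to one. Fatou's lemma, applied first to the expectation and then to $\Lambda$, proves the first assertion.

The same density bound at a single point shows that the law of $A_\varepsilon(x)$ converges to $p(x,\cdot)$ in total variation. Together with (5), this gives $\mathbb EZ_{A_\varepsilon}\to\int wp$. For a finite budget, these are the total masses of $\mathbb E\,\Gamma_{A_\varepsilon}$ and $\Gamma_p$. Apply the first assertion to $F$ and to $\|F\|_\infty-F$. ∎

## B Appendix to Section 3

### B.1 From doubly stochastic kernels to exact algorithms

Fix disjoint closed unit cubes $B_0,B_1,B_2$, and put $s:=1\wedge e^{-U_A}$.

**Lemma 4.** *Suppose that a procedure samples a Markov kernel $\kappa_A$ from $B_1$ to $B_2$, and that for every oracle $\kappa_A$ carries the uniform law to the uniform law. With two further evaluations one obtains an algorithm that is exact for every oracle and satisfies*

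$$
e^{-U_A(x)}dx\,P_A(x,dy)=s(x)s(y)\Big(\int_{B_0}s\Big)\,dx\,\kappa_A(x,dy)\qquad\text{on }B_1\times B_2.\tag{6}
$$

*Proof.* From the current point $z$, attempt a move with probability $s(z)e^{U_A(z)}$, as follows.

- If $z=h\in B_0$, draw $x$ uniformly in $B_1$ and $y\sim\kappa_A(x,\cdot)$. Move to $x$ with probability $s(x)s(y)$, and to $y$ with probability $(1-s(x))s(y)$.
- If $z=x\in B_1$, draw $h$ uniformly in $B_0$ and $y\sim\kappa_A(x,\cdot)$. Move to $y$ with probability $s(h)s(y)$.
- If $z=y\in B_2$, draw $h$ uniformly in $B_0$. Move to $h$ with probability $s(h)$.

In all other circumstances, stay put. Then (6) holds.

Let $\Theta:=s(h)s(y)\,dh\,dx\,\kappa_A(x,dy)$. By hypothesis its $(h,y)$-marginal is $s(h)s(y)\,dh\,dy$, which is the flow of the third move. The total flow is therefore the sum of two circulations: $h\to x\to y\to h$ with weight $s(x)\Theta$, and $h\to y\to h$ with weight $(1-s(x))\Theta$. Inflow equals outflow, so the algorithm is exact. ∎

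### B.2 Proof of Theorem 3(a)

We combine replicated secret sharing [18] with a low-degree polynomial weighting, as used in [19]. The lower bound follows the list-recovery strategy of [26].

Let $k$ be the largest even integer with $576k+2\le m$, and put $n:=576k$. A *key* is a family $g=(g_I)$ of vectors in $\{\pm1\}^n$, indexed by the $k$-element subsets $I$ of $\{1,\dots,n\}$. Its *secret* $\epsilon(g)$ is the coordinatewise product of all the $g_I$. Its $i$th *share* is

$$
v_i(g):=\big(i,(g_I)_{I\not\ni i}\big).
$$

The following count is a variant of Shearer's entropy inequality.

**Lemma 5.** *Given a set $W$ of $q$ shares, at most $q^2$ keys have $2k$ or more shares in $W$.*

*Proof.* Let $g$ be uniform among these keys. Let $Y=v_i(g)$ be uniform among its shares in $W$. Order the sets $I$, and condition on the components $g_{<I}$ that precede $g_I$.

Whatever the value of $g_I$, we have $i\notin I$ with probability at least $1/2$, and then $Y$ reveals $g_I$. By randomly discarding some revelations, we can process $Y$ into a variable that equals $g_I$ with probability exactly $1/2$, independently of its value, and is blank otherwise.

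The mutual information between $g_I$ and $Y$ given $g_{<I}$ is thus at least half the entropy of $g_I$ given $g_{<I}$. Summing over $I$, the mutual information between $g$ and $Y$ is at least half the entropy of $g$. It is also at most $\log q$. ∎

*The kernel.* Choose a smooth $U_*$ that vanishes on the three cubes and has $\int e^{-U_*}\le4$. Assign to each share $v$ its own point $\zeta_v$ outside the cubes. Let $b_v$ be the sign of $U_A(\zeta_v)-U_*(\zeta_v)$, with the sign of zero taken to be $1$. Define $c(g)\in\{\pm1\}^n$ by

$$
c_i(g):=\epsilon_i(g)\,b_{v_i(g)} .
$$

Computing $c(g)$ takes $n$ evaluations.

Partition $B_1$ into cells of equal volume indexed by keys, and write $g(x)$ for the key of $x$. Partition $B_2$ likewise by words $\tau(y)\in\{\pm1\}^n$. Let $\rho$ be the $k$th moment of a sum of $n$ independent uniform signs, and set

$$
\kappa_A(x,dy):=\rho^{-1}\big\langle c(g(x)),\tau(y)\big\rangle^k\,dy .
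$$

This is a Markov kernel because $k$ is even.

For each $I$, the shares with indices in $I$ do not involve $g_I$. For uniform $g$, the secret is uniform given all the components other than $g_I$. So any $k$ coordinates of $c(g)$ are independent uniform signs, whatever the $b_v$.

It follows that $\mathbb E\langle c(g),\tau\rangle^k=\rho$ for every $\tau$. Thus $\kappa_A$ preserves uniformity, and Lemma 4 gives an exact algorithm with budget $n+2\le m$.

Call $g$ *aligned* with $\tau$ if $|\langle c(g),\tau\rangle|>4k$. Counting the monomials in which every index appears twice gives

$$
\rho\ge\binom n{k/2}\frac{k!}{2^{k/2}}\ge\Big(\frac nk\Big)^{k/2}\Big(\frac ke\Big)^k\ge(8k)^k .
$$

Under $dx\,\kappa_A(x,dy)$, the key and the word are therefore aligned with probability at least $1-2^{-k}\ge3/4$.

*The targets.* Take smooth bumps $0\le\chi_v\le1$ with $\chi_v(\zeta_v)=1$, whose supports are disjoint from one another and from the cubes. For each vector of signs $b$, put

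$$
U_b:=U_*+\sum_vb_v\chi_v+\sigma G .
$$

For small $\sigma$, the following hold together with positive probability: $|\sigma G|<1$ on the cubes and at every $\zeta_v$, and $\int e^{-U_*-\sigma G}\le5$. The signs read by the algorithm are then the $b_v$.

Suppose that an algorithm simulates the time reversal with $\mathbb EN\le K$ for almost every smooth target. There are finitely many $b$, so we can fix $G$ as above for which this holds at every $U_b$.

By (6), $P^*(y,dx)\,dy\ge e^{-4}\,dx\,\kappa_A(x,dy)$. Started uniformly in $B_2$, the algorithm therefore returns a point whose key is aligned with $\tau(y)$ with probability at least $\frac34e^{-4}$.

*The lower bound.* Draw $b$ uniformly, independently of the starting point. Each evaluation reveals at most one sign $b_v$. Stop the algorithm after at most $q$ evaluations. If it has returned a point of $B_1$, reveal the remaining signs of that key, one at a time.

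Say that a key becomes *heavy* at the moment when exactly $2k$ of its signs have been revealed. By Lemma 5, at most $(q+n)^2$ keys become heavy. Any returned key is among them.

When a key becomes heavy, its other signs are conditionally independent and uniform. For it to be aligned, these must contribute more than $2k$ in absolute value. By Hoeffding's inequality, this has conditional probability at most $2e^{-(2k)^2/(2n)}=2e^{-k/288}$.

List the keys in the order in which they become heavy, and take a union bound. This gives

$$
\mathbb P(N>q)\ge\tfrac34e^{-4}-2(q+n)^2e^{-k/288}.
$$

For $q=\lceil e^{k/600}\rceil$ and large $k$, the right side is at least $e^{-4}/2$.

Each target has density at least $1/(5e^2)$ on $B_2$. Hence $K\ge e^{k/600}/(10e^6)$. Since $k$ grows linearly with $m$, this proves (a). ∎

### B.3 Proof of Theorem 3(b)

Let $\mathbb G:=(\mathbb Z/2\mathbb Z)^{\mathbb N}$, with Haar measure. Identify $B_1$ with $\mathbb G^2$ and $B_2$ with $\mathbb G$ through measure-preserving Borel isomorphisms.

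Choose Borel injections $\zeta,\zeta':\mathbb G\to\mathsf X$ whose ranges are disjoint from each other and from the cubes. Let $\beta(t)$ be the binary expansion of the fractional part of $U_A(\zeta(t))$, and define $\beta'$ from $\zeta'$ in the same way.

Cut each element of $\mathbb G$ into consecutive blocks, the $i$th of length $4i$. Let $I(t,t')\in\mathbb G$ list the inner products modulo two of corresponding blocks, as in the extractor of [12]. Put

$$
\Phi_A(t,t'):=I(t,t')+\beta(t)+\beta'(t').
$$

For a nonempty finite $J\subset\mathbb N$, let $\chi_J(y):=(-1)^{\sum_{i\in J}y_i}$. Let $\theta_J$ be the mean of $\chi_J\circ\Phi_A$ under Haar measure.

Write $i=\max J$, and fix all blocks except the $i$th. The conditional mean is then the average of $(-1)^{\langle v,v'\rangle}f(v)f'(v')$ over $v,v'\in\{0,1\}^{4i}$, for some sign-valued functions $f,f'$. The Hadamard matrix of order $2^{4i}$ has norm $2^{2i}$. Hence $|\theta_J|\le4^{-i}$ for every oracle.

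The weights $c_J:=2\cdot4^{-\max J}$ sum to one, and $|\theta_J/c_J|\le1/2$. Two evaluations produce a random sign with mean $\theta_J$.

Keane and O'Brien [20] show that, if $f:[0,1]\to(0,1)$ is continuous, a coin of bias $f(p)$ can be produced from almost surely finitely many coins of unknown bias $p\in(0,1)$. We can therefore produce a sign $\varsigma_J$ with mean $\theta_J/c_J$.

Define $\kappa_A(x,\cdot)$ as follows. With probability $1/2$, return $\Phi_A(x)$. Otherwise draw $J$ with probability $c_J$, and return a uniform point of $\{\chi_J=-\varsigma_J\}$.

When $x$ is uniform, the two branches have Fourier coefficients $\theta_J$ and $-\theta_J$ respectively. The output is thus uniform. Lemma 4 gives an algorithm which stops almost surely and is exact for every oracle.

By (6), a simulator of its time reversal, started uniformly in $B_2$, must return a solution $(t,t')$ of $\Phi_A(t,t')=y$ with positive probability. Take $A=j(U_0+G)$, and append evaluations at $\zeta(t)$ and $\zeta'(t')$ if they have not been made.

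For any two positions in the sequence of evaluations, the equation determines the fractional part of the later value before that value is revealed. By Lemma 1, this value has a conditional density, so the equation holds with probability zero. There are countably many pairs of positions. Hence no terminating simulator exists. ∎
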